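# GRAMIAN RESTARTS AND GAP-FREE CONVERGENCE OF A TWO-LEVEL NON-HERMITIAN EIGENSOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a restarted block preconditioned iteration for the eigenvalues of a pencil $A-\lambda B$, with $A$ invertible, in a disk $|\lambda|\le\tau$. The search space consists of a fixed coarse space and $m$ further vectors. We assume that the preconditioner yields a contractive iteration for linear systems, that the coarse space resolves $BA^{-1}$ to an explicit tolerance, and that the $m+1$ largest singular values of $BA^{-1}$ have geometric mean below $1/\tau$. In exact arithmetic, the distance from every wanted eigenvector to the search space then contracts at every step, by a factor that approaches that of the linear iteration as the coarse space improves. No eigenvalue gap, diagonalizability, or eigenvector condition number enters. The main tool is a $\sin\Theta$ theorem for nonnormal matrices, in which a subspace built from a Stein equation replaces the invariant subspace. For convection–diffusion problems, any spectrally equivalent preconditioner for the shifted diffusion operator gives mesh-independent convergence to the leftmost eigenvectors, with block and coarse dimensions polynomial in the Péclet number.

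**Key words.** eigenvalues, preconditioned eigensolvers, nonnormal matrices, restarting, Stein equation, pseudospectra

**AMS subject classifications.** 15A18, 15A42, 65F08, 65F15, 65N25

## 1. Introduction.

Let $A,B\in\mathbb C^{n\times n}$ be large matrices, with $A$ invertible, and consider the task of finding every eigenvalue of $Ax=\lambda Bx$ in the disk $\mathbb D=\{z:|z|\le\tau\}$. (A shift moves any other target to the origin.) Factoring $A$ is out of reach, but a preconditioner $N$ is available. When $B=I$, the most economical way to use it is

$$p_{j+1}=p_j+N^{-1}(\theta_j-A)p_j,\qquad \theta_j=\frac{p_j^*Ap_j}{p_j^*p_j}. \tag{1.1}$$

For Hermitian positive definite $A$ and $N$, the condition $\|I-N^{-1}A\|_A<1$ gives a convergence rate once $\theta_j$ is below the second eigenvalue [15]; see [1] for an alternative starting condition.

Embree and Lehoucq [7] treated nonsymmetric $A$ by reading (1.1) as an Euler step for a differential equation. Their convergence theorem requires, among other things, that the wanted eigenvector also be an eigenvector of $N$, and they close by asking for weaker conditions. Behind this lies a basic question. Is a preconditioner that is good enough for $Au=b$ also good enough for the non-Hermitian eigenvalue problem?

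For (1.1) itself the answer is no (Example 6.1). We obtain a positive answer for a block version with two amendments: the search space $\mathcal U_j$ always contains a fixed coarse space $\mathcal V$, and the $m$ vectors retained at each step are chosen by a new rule. Put $T=BA^{-1}$, let $s_1\ge s_2\ge\cdots$ denote singular values, and let $Q$ be the orthogonal projector onto $(A\mathcal V)^\perp$. Assume that

$$\tau\,\big(s_1(T)\cdots s_{m+1}(T)\big)^{1/(m+1)}\le q<1, \tag{1.2}$$

and define

$$\gamma=\|Q(I-AN^{-1})Q\|,\qquad \delta=\tau\|QT\|,\qquad \delta_*=\tau\|TQ\|. \tag{1.3}$$

Here $\gamma\le\|I-AN^{-1}\|$ is the contraction factor of the two-level iteration for linear systems. We prove that every eigenvector $x$ with eigenvalue in $\mathbb D$ satisfies

$$\operatorname{dist}(Ax,A\,\mathcal U_{j+1})\le\rho\,\operatorname{dist}(Ax,A\,\mathcal U_j),\qquad \rho=\gamma+\frac{(1+\gamma)(1+\delta_*)}{1-q}\,\delta, \tag{1.4}$$

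from the first step onward. Any $\gamma<1$ gives $\rho<1$ if $\delta$ is small enough. When $\rho-\gamma\le(1-\gamma)/3$, all Ritz pairs in $\mathbb D$ have relative residual at most $2\delta\rho^j$, and eigenvalues interior to $\mathbb D$ are found with their algebraic multiplicities. The hypotheses can be met with small subspaces when the singular values of $T$ decay, as they do for discretized elliptic operators.

Earlier analyses of non-Hermitian methods rest on separating the wanted eigenvalues from the rest. Results for inexact inverse and subspace iteration [9, 10, 21] involve eigenvector condition numbers or the separation of Schur blocks. The same is true of bounds for Ritz vectors [14]; a recent randomized remedy [23] concerns the extraction of a simple eigenpair from a given subspace. Block methods such as GPLHR [25] work well in practice, but we know of no rate like (1.4) for them.

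The closest work is on multilevel eigensolvers [11, 26] and augmented subspace methods [5], from which we take the device of keeping a coarse space in the search space. Xie and Zhang [26] allow nonsymmetric operators and defective eigenvalues. They solve the source problems exactly and take the coarse mesh sufficiently fine, with constants inherited from spectral approximation theory [2]. Such constants contain resolvent norms near the wanted eigenvalues, which for convection–diffusion operators grow exponentially with the Péclet number [20]. The rate (1.4) contains no such quantity. For these operators it requires only a coarse mesh width proportional to the reciprocal of the Péclet number.

Section 2 derives the iteration from a block dynamical system. Section 3 proves the $\sin\Theta$ theorem that dictates the restart, and section 4 contains the main convergence theorem. Section 5 applies it to leftmost eigenvalues of elliptic problems. The examples in section 6 show that conventional restarting can stagnate under our hypotheses, and that the term $\gamma$ in (1.4) cannot be reduced.

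## 2. A block system and its discretization.

We work with the Euclidean inner product. Any other inner product $v^*Mu$ is covered by multiplying $A$, $B$, and $N$ on the left by $M^{1/2}$. This preserves the eigenpairs, and the resulting algorithm involves only $M$.

Preconditioning the one-sided block system of [7, section 2] gives

$$N\dot P=BPL-AP,\qquad P\in\mathbb C^{n\times k}, \tag{2.1}$$

where $L\in\mathbb C^{k\times k}$ remains to be chosen. Suppose that $F=AP$ has orthonormal columns, and set

$$\Pi=FF^*,\qquad K=F^*BP=F^*TF,\qquad R=BP-APK=(I-\Pi)TF. \tag{2.2}$$

The choice $L=K^{-1}$ makes the right side of (2.1) orthogonal to the range of $F$; this is the harmonic Rayleigh quotient [19]. We call $(\theta,Pc)$ a *Ritz pair* if $c=\theta Kc\ne0$.

A forward Euler step of unit length produces $P+N^{-1}RK^{-1}$. Multiplying on the right by $K$ gives $PK+N^{-1}R$, which has the same range and remains defined when $K$ is singular. With $E=I-AN^{-1}$,

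$$A(PK+N^{-1}R)=TF-E(I-\Pi)TF. \tag{2.3}$$

Thus the preconditioner's error acts only on the part of $TF$ that the current space fails to represent. We follow each step by a restart.

**Algorithm 2.1.** Fix a nonzero subspace $\mathcal V$, an integer $1\le m<n$, and $q\in(0,1)$ satisfying (1.2). Take any subspace $\mathcal U_0\supseteq\mathcal V$. For $j=0,1,\dots$:

1. Choose a basis $P$ of $\mathcal U_j$ such that $AP$ has orthonormal columns, and form $K$ and $R$.
2. Let the columns of $C$ span the subspace $\mathcal W(K)$ of Definition 3.1.
3. Set $\mathcal U_{j+1}=\mathcal V+\operatorname{ran}(PKC+N^{-1}RC)$, or take any larger subspace.

The matrix $C$ has at most $m$ columns. No system with $A$ is solved, and without enlargement $\dim\mathcal U_{j+1}\le\dim\mathcal V+m$. We write $\Pi_j$ and $K_j$ when the step matters.

## 3. Approximate eigenvectors and Stein equations.

What must a restart preserve? A wanted eigenvector of the pencil appears in the small problem only as an *approximate* eigenvector: a vector $c$ for which $(I-zK)c$ is small at some $z\in\mathbb D$. The retained subspace should be close to all such vectors.

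For normal $K$ the dominant invariant subspace has this property, by the $\sin\Theta$ theorem [6]. For nonnormal $K$, the discarded Schur block may have approximate eigenvalues in $\mathbb D$ although its true eigenvalues correspond to points far outside. A Gramian detects the directions responsible.

Write $\bar s_p(K)=(s_1(K)\cdots s_p(K))^{1/p}$. Let $K\in\mathbb C^{k\times k}$ with $k>m$, and suppose that

$$\tau\,\bar s_{m+1}(K)\le q,\qquad 0<q<1. \tag{3.1}$$

For $K=F^*TF$ this follows from (1.2), since $s_i(K)\le s_i(T)$. Take an ordered Schur form

$$G:=\frac{\tau}{\sqrt q}\,K=[U_1\ U_2]\begin{bmatrix}G_{11}&G_{12}\\0&G_{22}\end{bmatrix}[U_1\ U_2]^*, \tag{3.2}$$

where $G_{11}\in\mathbb C^{\ell\times\ell}$, possibly empty, carries the eigenvalues of modulus at least one. By Weyl's inequality [13, Theorem 3.3.2], any product of $m+1$ eigenvalues of $G$ has modulus at most $s_1(G)\cdots s_{m+1}(G)\le q^{(m+1)/2}<1$. Hence $\ell\le m$. Since $G_{22}$ has spectral radius below one, the Stein equation

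$$W=I+G_{22}WG_{22}^* \tag{3.3}$$

has a unique solution. It is Hermitian, with eigenvalues $w_1\ge w_2\ge\cdots\ge1$.

**Definition 3.1.** *Let $Y$ contain orthonormal eigenvectors of $W$ for $w_1,\dots,w_{m-\ell}$. Define the $m$-dimensional subspace $\mathcal W(K)=\operatorname{ran}[U_1\ \ U_2Y]$. If $k\le m$, set $\mathcal W(K)=\mathbb C^k$.*

This subspace costs $O(k^3)$ operations and in general is not invariant under $K$.

**Theorem 3.2.** *If $K$ satisfies (3.1), then for all $c\in\mathbb C^k$ and all $z\in\mathbb D$,*

$$\operatorname{dist}(c,\mathcal W(K))\le\frac{\|(I-zK)c\|}{1-q}. \tag{3.4}$$

*Proof.* Set $p=m+1-\ell$, so that $1\le p\le k-\ell$.

• *The block $G_{22}$ contracts $p$-dimensional volume.* Let $X_L$ and $X_R$ contain its $p$ leading left and right singular vectors. Multiply the triangular factor in (3.2) by $\operatorname{diag}(I,X_L)^*$ on the left and $\operatorname{diag}(I,X_R)$ on the right. The result is block triangular of order $m+1$, and its singular values are bounded by those of $G$. Since $|\det G_{11}|\ge1$,

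$$\prod_{i=1}^p s_i(G_{22})\le|\det G_{11}|\prod_{i=1}^p s_i(G_{22})\le q^{(m+1)/2}\le q^{p/2}.$$

• *Fewer than $p$ eigenvalues of $W$ can be large.* By (3.3), $w_i-1=s_i(G_{22}W^{1/2})^2$. Horn's inequality $\prod_{i\le p}s_i(X_1X_2)\le\prod_{i\le p}s_i(X_1)s_i(X_2)$ [13, Theorem 3.3.4] gives

$$\prod_{i=1}^p(w_i-1)\le q^p\prod_{i=1}^p w_i .$$

Hence $(1-1/w_p)^p\le\prod_{i\le p}(1-1/w_i)\le q^p$, that is,

$$w_p\le\frac1{1-q}. \tag{3.5}$$

• *Approximate eigenvectors are small in the norm defined by $W^{-1}$.* Let $r=(I-zK)c$, $c_2=U_2^*c$, $r_2=U_2^*r$, and $\zeta=z\sqrt q/\tau$. Then

$$c_2=\zeta G_{22}c_2+r_2,\qquad |\zeta|^2\le q.$$

Equation (3.3) says that $[\,W^{-1/2}G_{22}W^{1/2}\ \ \ W^{-1/2}\,]$ has orthonormal rows. This matrix maps the vector with blocks $\zeta W^{-1/2}c_2$ and $r_2$ to $W^{-1/2}c_2$. Therefore

$$\|W^{-1/2}c_2\|^2\le q\|W^{-1/2}c_2\|^2+\|r\|^2. \tag{3.6}$$

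Expanding $c_2$ in eigenvectors of $W$ and using (3.5) and (3.6), we obtain

$$\operatorname{dist}(c,\mathcal W(K))^2=\|(I-YY^*)c_2\|^2\le w_p\|W^{-1/2}c_2\|^2\le\frac{\|r\|^2}{(1-q)^2}.\qquad\square$$

For normal $K$, the classical bound has the constant $1/(1-\tau s_{m+1})$. Arbitrary nonnormality therefore costs only the replacement of $s_{m+1}$ by $\bar s_{m+1}$. The constant in (3.4) is attained by $K=(q/\tau)I$.

The threshold in (3.1) is sharp for every list of singular values. If $\tau\bar s_{m+1}\ge1$, let $K$ be a cyclic shift with weights $s_1,\dots,s_{m+1}$ on the first $m+1$ coordinates, and diagonal on the rest. It has $m+1$ distinct eigenvalues of modulus $\bar s_{m+1}$. No $m$-dimensional subspace contains all their eigenvectors, so (3.4) fails with any finite constant.

Several ingredients have precedents. Truncation by Gramians comes from model reduction [18], and eigenvalue bounds for Stein and Lyapunov solutions appear in [16, 3]. Carden and Embree [4] use means of singular values, and of eigenvalues of the Hermitian part, to localize Ritz *values*. Theorem 3.2 shows that the first kind of mean also controls approximate eigen*vectors*. The second kind does so for half-planes. We record this companion result, although it is not needed below.

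**Theorem 3.3.** *Let $L\in\mathbb C^{k\times k}$ and $m<k$. Let $\bar\mu$ be the arithmetic mean of the $m+1$ smallest eigenvalues of $(L+L^*)/2$. For each $\sigma<\bar\mu$ there is an $m$-dimensional subspace $\mathcal W$ such that*

$$\operatorname{dist}(c,\mathcal W)\le\frac{\|(L-z)c\|}{\bar\mu-\sigma}\qquad\text{for all }c\text{ and all }z\text{ with }\operatorname{Re}z\le\sigma.$$

*Proof.* Partition a Schur form of $G=L-\sigma$ as in (3.2), now placing in $G_{11}$ the $\ell$ eigenvalues with nonpositive real part. By Fan's principle [8], $\sum_i\operatorname{Re}u_i^*Gu_i\ge(m+1)(\bar\mu-\sigma)$ for any $m+1$ orthonormal vectors $u_i$. Hence $\ell\le m$.

Let $W$ be the positive definite solution of $G_{22}W+WG_{22}^*=2I$, and put $D=W^{-1}$. Then $DG_{22}+G_{22}^*D=2D^2$. Orthonormal eigenvectors $y_i$ of $D$, with eigenvalues $d_1\le d_2\le\cdots$, therefore satisfy $\operatorname{Re}y_i^*G_{22}y_i=d_i$. With $p=m+1-\ell$, apply Fan's principle to the columns of $U_1$ together with $U_2y_1,\dots,U_2y_p$. This gives $d_p\ge\bar\mu-\sigma$.

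For $c_2=U_2^*c$ and $r_2=U_2^*(L-z)c$,

$$\operatorname{Re}(r_2^*Dc_2)=\|Dc_2\|^2+(\sigma-\operatorname{Re}z)\,c_2^*Dc_2,$$

so $\|Dc_2\|\le\|r_2\|$. Let $\mathcal W$ be spanned by $U_1$ and $U_2y_1,\dots,U_2y_{p-1}$. Then $\operatorname{dist}(c,\mathcal W)\le\|Dc_2\|/d_p$. □

## 4. Convergence analysis.

### 4.1. Contraction of the error.

Individual Ritz vectors can behave erratically, so we follow instead the operators

$$T_j=\Pi_jT.$$

Because $\det(I-zT_j)=\det(I-zK_j)$, the Ritz values are the points at which $I-zT_j$ is singular. We cannot expect $T_j\to T$, since $T_j$ has low rank. We shall show that $z(T-T_j)$ becomes small *relative to* $I-zT$. With the constants (1.3), set

$$\varepsilon=\frac{(1+\gamma)(1+\delta_*)}{1-q}\,\delta,\qquad\rho=\gamma+\varepsilon. \tag{4.1}$$

**Theorem 4.1.** *Let $A$ and $N$ be invertible and $B$ arbitrary. Suppose that (1.2) holds and $\rho<1$. Then Algorithm 2.1 satisfies*

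$$\|z(T-T_j)f\|\le\frac{\varepsilon}{1-\rho}\,\|(I-zT)f\|+\delta\rho^j\|f\| \tag{4.2}$$

*for all $j\ge0$, $z\in\mathbb D$, and $f\in\mathbb C^n$. Moreover, if $Ax=\lambda Bx$ with $\lambda\in\mathbb D$, then for all $j\ge0$,*

$$\operatorname{dist}(Ax,A\,\mathcal U_{j+1})\le\rho\,\operatorname{dist}(Ax,A\,\mathcal U_j). \tag{4.3}$$

*Proof.* Fix $z$ and $f$, and define

$$g=(I-zT)f,\qquad a_j=\|z(T-T_j)f\|=\operatorname{dist}(zTf,A\,\mathcal U_j).$$

Let $P,F,\Pi,K,R$ refer to step $j$. Since $\mathcal V\subseteq\mathcal U_j$, we have $I-\Pi=Q(I-\Pi)=(I-\Pi)Q$.

• *The coordinates of $f$ form an approximate eigenvector of $K$.* Put

$$r=(I-zT_j)f,\qquad c=F^*f,\qquad e=(I-\Pi)f.$$

Then $\|r\|\le\|g\|+a_j$ and $e=(I-\Pi)r$. Also

$$(I-zK)c=F^*f-zF^*T(f-e)=F^*r+zF^*TQe,$$

and so

$$\|(I-zK)c\|\le\|\Pi r\|+\delta_*\|e\|. \tag{4.4}$$

• *The restart retains a good approximation to $f$.* By Theorem 3.2 (or trivially, if $\dim\mathcal U_j\le m$), some $w\in\mathcal W(K)$ satisfies $(1-q)\|c-w\|\le\|\Pi r\|+\delta_*\|e\|$. The decompositions $f-Fw=e+F(c-w)$ and $r=e+\Pi r$ are orthogonal. Thus

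$$(1-q)\|f-Fw\|\le\Big(\|e\|^2+(\|\Pi r\|+\delta_*\|e\|)^2\Big)^{1/2}\le\|r\|+\delta_*\|e\|\le(1+\delta_*)\|r\|.$$

• *The coarse space absorbs most of what is discarded.* Let $d=zT(f-Fw)$. By the definition of $\delta$,

$$(1+\gamma)\|Qd\|\le(1+\gamma)\,\delta\,\|f-Fw\|\le\varepsilon(\|g\|+a_j). \tag{4.5}$$

• *The preconditioner reduces the remaining error.* The vector $y=z(PK+N^{-1}R)w$ belongs to $\mathcal U_{j+1}$. Substituting $zTFw=zTf-d$ into (2.3) gives

$$zTf-Ay=d+E(I-\Pi)(zTf-d).$$

Since $\mathcal U_{j+1}$ contains $y+\mathcal V$,

$$a_{j+1}\le\|Q(zTf-Ay)\|\le\|Qd\|+\gamma\big(a_j+\|(I-\Pi)d\|\big)\le\gamma a_j+(1+\gamma)\|Qd\|.$$

With (4.5), this yields

$$a_{j+1}\le\rho\,a_j+\varepsilon\|g\|.$$

As $a_0\le\delta\|f\|$, induction gives (4.2). For $f=Ax$ and $z=\lambda$ we have $g=0$ and $zTf=Ax$, and the recurrence becomes (4.3). □

Some comments on the scope of the theorem follow. (1) The eigenvalues may be complex, defective, or clustered across the boundary of $\mathbb D$. (2) The preconditioner may change at each step, provided $\gamma$ bounds the first norm in (1.3) for all of them. (3) Step 3 allows enlargement, so previous iterates or additional Krylov directions can be included without losing the bound. (4) If $\mathcal U_{j+1}$ contains the ranges of $PKC$ and $N^{-1}RC$ separately, as in a Davidson method, then the theorem holds with the best scalar multiple of $N$. No step size need be chosen.

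### 4.2. Ritz values and backward stability.

A search space can contain good approximations to eigenvectors and still produce spurious Ritz values. The bound (4.2) controls these as well. Define

$$\phi(z)=s_{\min}(I-zT)=\min_{x\ne0}\frac{\|(A-zB)x\|}{\|Ax\|},\qquad\phi_j(z)=s_{\min}(I-zK_j).$$

The number $\phi(z)$ is the least $\|\Delta\|$ for which $(I+\Delta)A-zB$ is singular. Its sublevel sets are thus relative pseudospectra of the pencil, and $\phi_j$ is its computable counterpart.

**Theorem 4.2.** *Suppose that (1.2) holds, $\gamma<1$, and $\varepsilon\le(1-\gamma)/3$. Set $\eta_j=\delta\rho^j$. Then the following hold at every step.*

(a) *Every Ritz pair $(\theta,p)$ with $\theta\in\mathbb D$ satisfies $\|Ap-\theta Bp\|\le2\eta_j\|Ap\|$.*

(b) *For $z\in\mathbb D$ we have $\phi(z)\le2(\phi_j(z)+\eta_j)$. If also $\phi(z)+\eta_j\le1/3$, then*

$$\phi_j(z)\le2(1+\delta_*)(\phi(z)+\eta_j).$$

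(c) *Let $\Gamma\subset\mathbb D$ be a piecewise smooth Jordan curve on which $\phi>2\eta_j$. Then $\Gamma$ encloses equally many eigenvalues and Ritz values, counted with algebraic multiplicity. The hypothesis on $\Gamma$ holds if $\eta_j\le1/9$ and $\phi_j>6(1+\delta_*)\eta_j$ on $\Gamma$.*

*Proof.* We have $\rho<1$ and $\varepsilon/(1-\rho)\le1/2$, so (4.2) implies

$$\|z(T-T_j)f\|\le\tfrac12\|(I-zT)f\|+\eta_j\|f\|. \tag{4.6}$$

For $f=Fc$ we have $(I-zT_j)f=F(I-zK_j)c$. The triangle inequality and (4.6) give

$$\|(I-zT)Fc\|\le2\|(I-zK_j)c\|+2\eta_j\|c\|.$$

This proves (a) and the first part of (b).

For the second part, take a unit vector $f$ attaining $\phi(z)$, and define $r,c,e$ as in the proof of Theorem 4.1. By (4.6), $\|r\|\le\frac32(\phi(z)+\eta_j)\le\frac12$. Hence $\|c\|^2=1-\|e\|^2\ge\frac34$. By (4.4),

$$\phi_j(z)\le(1+\delta_*)\|r\|/\|c\|\le\sqrt3\,(1+\delta_*)(\phi(z)+\eta_j).$$

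For (c), let $z\in\Gamma$, $t\in[0,1]$, and $f\ne0$. Then

$$\|(I-zT)f+tz(T-T_j)f\|\ge\tfrac12\|(I-zT)f\|-\eta_j\|f\|>0.$$

By the argument principle, the number of zeros of $\det(I-zT+tz(T-T_j))$ inside $\Gamma$ does not depend on $t$. At $t=0$ this determinant is $\det(A-zB)/\det A$, and at $t=1$ it is $\det(I-zK_j)$. Finally, if $\eta_j\le1/9$ and $\phi(z)\le2\eta_j$, then (b) gives $\phi_j(z)\le6(1+\delta_*)\eta_j$. This proves the last assertion. □

Given bounds for the constants (1.2)–(1.3), part (c) certifies from the small matrix $K_j$ that no eigenvalue has been missed. It also gives forward errors. If $\lambda$ is interior to $\mathbb D$ and its largest Jordan block has order $\ell$, then $\phi(z)$ is bounded below by a positive multiple of $|z-\lambda|^\ell$ near $\lambda$. The correct number of Ritz values therefore lie within $O(\rho^{j/\ell})$ of $\lambda$. The constant in this last estimate does depend on the conditioning of $\lambda$.

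### 4.3. Constructing the coarse space.

When no coarse grid is at hand, $\mathcal V$ can be built from the preconditioner.

**Lemma 4.3.** *Suppose that $\|I-AN^{-1}\|\le\gamma_1<1$. Let $Z$ have orthonormal columns with $\|(I-ZZ^*)BN^{-1}\|\le\alpha$. Let $\mathcal V$ be the range of $V=N^{-1}\sum_{i=0}^{\ell-1}E^iZ$, the result of $\ell$ Richardson steps for $AV=Z$. Then*

$$\gamma\le\gamma_1,\qquad\delta_*\le\tau\|T\|,\qquad\delta\le\frac{\tau\alpha}{1-\gamma_1}+\gamma_1^\ell\,\tau\|T\|.$$

*Proof.* The first two bounds are immediate. Since $AV=(I-E^\ell)Z$, we have $QZ=QE^\ell Z$, and so $\|QZ\|\le\gamma_1^\ell$. Now use $T=BN^{-1}(I-E)^{-1}$ in the first term of $QT=Q(I-ZZ^*)T+QZZ^*T$. □

With $k$ columns, the smallest possible $\alpha$ is $s_{k+1}(BN^{-1})\le2s_{k+1}(T)$. Randomized range finders [12] approach this value using products with $BN^{-1}$ and its adjoint. The construction is done once, and its cost does not depend on the accuracy later demanded of the eigenpairs.

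## 5. Symmetric preconditioners and leftmost eigenvalues.

We now return to the leftmost eigenvalues sought in [7], using a preconditioner that ignores the non-Hermitian part altogether. Write $\|u\|_M^2=u^*Mu$. Let $H$ and $B$ be Hermitian positive definite, and suppose that for some $\omega>0$ and all $u,v$,

$$A=H+S,\qquad \|u\|_H\ge2\omega\|u\|_B,\qquad|v^*Su|\le\omega\|u\|_H\|v\|_B. \tag{5.1}$$

The model is a conforming discretization of $-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu$ with Dirichlet conditions and symmetric $a\succeq I$, shifted by $4\omega^2$. Here $B$ is the mass matrix, and $H$ is the diffusion stiffness matrix plus $4\omega^2B$. Any $\omega$ with $\omega^2\ge\|b\|_\infty^2+\|c\|_\infty$ satisfies (5.1), so $\omega$ plays the role of the Péclet number.

By (5.1), $|u^*Su|\le\frac12\|u\|_H^2$. Consequently

$$\operatorname{Re}u^*Au\ge\tfrac12\|u\|_H^2,\qquad\|u\|_H\le2\|Au\|_{H^{-1}}, \tag{5.2}$$

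and all eigenvalues satisfy $|\arg\lambda|\le\pi/6$. Every eigenvalue with $\operatorname{Re}\lambda\le5\omega^2$ is therefore interior to the disk of radius $6\omega^2$. In the model, these are the unshifted eigenvalues with real part at most $\omega^2$.

Let $N$ be any Hermitian positive definite matrix, scaled so that

$$(1-\gamma_0)N\preceq H\preceq(1+\gamma_0)N,\qquad0\le\gamma_0<1,\qquad\kappa:=\frac{1+\gamma_0}{1-\gamma_0}. \tag{5.3}$$

Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $H-\nu B$. Let $h$ be the Aubin–Nitsche constant of $\mathcal V$, so that $\|w\|_B\le h\|w\|_H$ whenever $w$ is $H$-orthogonal to $\mathcal V$.

**Theorem 5.1.** *Assume (5.1) and (5.3), and suppose that*

$$(\nu_1\cdots\nu_{m+1})^{1/(m+1)}\ge24\sqrt\kappa\,\omega^2,\qquad h\omega\le\frac1{600\,\kappa^2}.$$

*Run Algorithm 2.1 in the $N^{-1}$ inner product, with $\tau=6\omega^2$ and $q=1/2$. Then Theorems 4.1 and 4.2 apply, with $\delta_*\le3\sqrt\kappa$ and*

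$$\rho\le\gamma_0+196\,\kappa h\omega\le1-\frac2{3\kappa}.$$

*Proof.* In this proof $\|\cdot\|=\|\cdot\|_{N^{-1}}$, so that

$$\sqrt{1-\gamma_0}\,\|f\|_{H^{-1}}\le\|f\|\le\sqrt{1+\gamma_0}\,\|f\|_{H^{-1}}.$$

• *Singular values.* Write $T=(BH^{-1})(HA^{-1})$. In the $H^{-1}$ norm, the first factor has singular values $1/\nu_i$, and the second has norm at most $2$ by (5.2). Changing norms gives $s_i(T)\le2\sqrt\kappa/\nu_i$. Thus (1.2) holds with $q=1/2$. Since $\nu_1\ge4\omega^2$, also $\delta_*\le3\sqrt\kappa$.

• *Approximation from the coarse space.* We use a duality argument of the kind familiar for linear systems [22, 27]. Given $g$, let $v\in\mathcal V$ be the Galerkin solution of $Av=Bg$, which exists by (5.2). Then $\frac12\|v\|_H^2\le\|g\|_B\|v\|_B$, so $\omega\|v\|_H\le\|g\|_B$.

The residual $Bg-Av$ annihilates $\mathcal V$, so its $H^{-1}$ norm can be computed by testing against vectors $w$ that are $H$-orthogonal to $\mathcal V$. For these,

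$$|w^*(Bg-Av)|=|w^*Bg-w^*Sv|\le2\|g\|_B\|w\|_B\le2h\|g\|_B\|w\|_H.$$

Hence

$$\|QBg\|\le2h\sqrt{1+\gamma_0}\,\|g\|_B. \tag{5.4}$$

• *Bounds for $\delta$ and $\gamma$.* If $g=A^{-1}f$, then $\|g\|_B\le\|f\|_{H^{-1}}/\omega$ by (5.1) and (5.2). So (5.4) gives $\delta\le12\sqrt\kappa\,h\omega$.

If $g=B^{-1}SN^{-1}f$, then $\|g\|_B\le\omega\|N^{-1}f\|_H\le\omega\sqrt{1+\gamma_0}\,\|f\|$. So (5.4) gives $\|QSN^{-1}\|\le4h\omega$. Because $\|I-HN^{-1}\|\le\gamma_0\le1-1/\kappa$, we obtain $\gamma\le\gamma_0+4h\omega<1$.

Substituting into (4.1) yields $\varepsilon\le192\,\kappa h\omega$. Therefore $\gamma+3\varepsilon\le\gamma_0+580\,\kappa h\omega\le1$, and the stated bounds on $\rho$ follow. □

The numerical constants are not optimized, but the scaling is informative. Consider the model problem on a fixed bounded domain in $\mathbb R^d$, with $a$ and $\kappa$ fixed and $\omega\ge1$. The Li–Yau inequality [17] and the min–max principle give $\nu_i\ge c_0\,i^{2/d}$ on every mesh, so $m=O(\omega^d)$ suffices. If the diffusion problem is $H^2$-regular, a nested quasi-uniform coarse mesh of width $h_0\le1/\omega$ has $h=O(h_0)$. Thus $\dim\mathcal V=O(\omega^d)$ suffices as well.

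Each step applies $N^{-1}$ to at most $2m$ vectors, half of them to evaluate inner products. Reaching $\eta_j\le\mathrm{tol}\le1/2$ from $\mathcal U_0=\mathcal V$ therefore takes

$$O\big(\omega^d\log(1/\mathrm{tol})\big)$$

applications of $A$, $B$, and $N^{-1}$, independently of the fine mesh. For $-\Delta+b\cdot\nabla$ on a cube, with constant $b$ and large $\omega=|b|$, the number of wanted eigenvalues is itself of order $\omega^d$. This is $O(\log(1/\mathrm{tol}))$ applications per eigenvalue, although the eigenvalue condition numbers are exponentially large in $\omega$.

## 6. Examples.

Three examples, all verifiable by hand, show the limits of simpler approaches and of the rate.

**Example 6.1 (an accurate preconditioner does not suffice for (1.1)).** For $0<\alpha<1$, let

$$A=\begin{bmatrix}1&0&0\\0&1+\alpha^2&3\alpha\\0&0&1+\alpha^2\end{bmatrix},\qquad N^{-1}=\begin{bmatrix}1&0&0\\0&1&-\alpha\\0&-\alpha&1\end{bmatrix}.$$

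Then $N$ is symmetric positive definite, and $\|I-AN^{-1}\|=O(\alpha)$. At the leftmost eigenvector $e_1$, the Jacobian of $\dot p=N^{-1}(\theta-A)p$ is $N^{-1}(I-e_1e_1^*)(I-A)$. Its restriction to $e_1^\perp$ has trace $\alpha^2>0$. This eigenvector is therefore unstable for the flow, and for forward Euler with every positive step size.

**Example 6.2 (restarting with Schur vectors can stagnate).** Take $A=N=I$, $\tau=1$, $\ell\ge6$, $m=2\ell$, and $\alpha=2^{2-\ell}$. Let $B=\operatorname{diag}(I_m/16,\,D)$, where $D$ has order $\ell+1$ and

$$De_i=4e_{i+1}\quad(1\le i<\ell),\qquad De_\ell=\alpha e_{\ell+1},\qquad De_{\ell+1}=\alpha e_1.$$

Let $\mathcal U_0=\mathcal V$ be spanned by all coordinate vectors but the last. The $m+1$ largest singular values of $B$ have product $2^{-2\ell-10}$, so (1.2) holds with $q=1/2$. Also $\gamma=0$ and $\delta=\delta_*=\alpha$. Theorems 4.1 and 4.2 apply with $\rho\le3\alpha$. Since $D^{\ell+1}=4I$, the pencil has $\ell+1$ eigenvalues inside $\mathbb D$.

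The matrix $K_0$ is the direct sum of $I_m/16$ and a nilpotent block. Suppose that step 2 retained the Schur vectors for the $m$ Ritz values nearest the origin, as is customary [24, 25]. These span the first block and have zero residual, so $\mathcal U_j=\mathcal V$ for all $j$. That iteration never finds a Ritz value in $\mathbb D$, although the preconditioner is exact and $\delta$ is exponentially small in $m$.

The cause is the vector $c=\sum_{i=1}^\ell4^ie_i$ in the nilpotent block. It is orthogonal to the retained Schur vectors, yet $\|(I-K_0)c\|\le4^{1-\ell}\|c\|$. For that invariant subspace the constant in (3.4) would be at least $4^{\ell-1}$, whereas for $\mathcal W(K_0)$ it is $2$.

**Example 6.3 (the rate of the linear iteration cannot be beaten).** Let $J$ be the lower shift matrix, and for $0<\gamma_1<1$ take

$$A=I-\gamma_1J,\qquad B=e_1e_1^*,\qquad N=I.$$

Then $T=e_1e_1^*$, and the eigenvector for $\lambda=1$ satisfies $Ax=e_1$. Put $\mathcal E_i=\operatorname{span}\{e_1,\dots,e_i\}$. For $i<n$, the vector $(\gamma_1^i,\dots,\gamma_1,1,0,\dots,0)^T$ spans the orthogonal complement of $A\mathcal E_i$ in $\mathcal E_{i+1}$. Thus

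$$\sqrt{1-\gamma_1^2}\;\gamma_1^i\le\operatorname{dist}(Ax,A\mathcal E_i)\le\gamma_1^i.$$

With $\mathcal U_0=\mathcal V=\mathcal E_k$, $\tau=2$, $m=1$, and $q=1/2$, formula (4.1) gives $\rho\le\gamma_1+O(\gamma_1^k)$. On the other hand, any method that starts from $\mathcal V$ and applies $N^{-1}A$ and $N^{-1}B$ once per step to previously generated vectors has $\mathcal U_j\subseteq\mathcal E_{k+j}$. While $k+j<n$, its error is at least $\sqrt{1-\gamma_1^2}\,\gamma_1^j$ times the initial error, however much memory it uses.

## 7. Summary.

A preconditioner that gives a contraction for linear systems gives nearly the same contraction for all eigenvectors of a non-Hermitian pencil in a disk, provided the block size satisfies (1.2) and the coarse space makes $\varepsilon$ in (4.1) small. These conditions involve norms and singular values, and no spectral separation. The restart makes this possible by preserving all approximate eigenvectors, which the dominant invariant subspace can fail to do.

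The analysis is in exact arithmetic and concerns Algorithm 2.1. The effect of rounding errors in the Stein equation, and the long-time behavior of the block flow (2.1) without restarts or a coarse space, remain open.
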